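# Multiple change-point detection and localization from any two-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We turn a two-sample test, accessed only through its decisions, into a multiple change-point estimator on an arbitrary sample space. Suppose that the test needs $m$ observations to detect, with constant error probability, every difference of size $\Delta/2$ in a bounded integral probability metric. Then $N$ changes of size $\Delta$, lying at least $\delta$ apart in a sequence of length $T$, are all found once
$$\delta\gtrsim m\sqrt{\log(T/\delta)}+\Delta^{-2}\log(T/\delta),$$
and are all located to within a multiple of $(m^2/\delta+\Delta^{-2})\log(2N)$. Neither bound can be improved in general. The estimator calls the test polynomially often, is not told $m$, $\Delta$, $\delta$ or $N$, and needs no Vapnik–Chervonenkis class. As a by-product, both error probabilities of any such test can be reduced to $\alpha$ with $O(m\sqrt{\log(1/\alpha)}+\Delta^{-2}\log(1/\alpha))$ observations. Majority voting needs order $m\log(1/\alpha)$.

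**Keywords:** non-parametric statistics; segmentation; two-sample testing; boosting; exchangeability.

## 1 Introduction

This paper concerns offline detection of changes in distribution. We observe independent variables $X_1,\dots,X_T$ with values in a measurable space $\mathcal E$, where
$$X_t\sim F_j\quad\text{for } r_{j-1}<t\le r_j,\qquad 0=r_0<r_1<\dots<r_{N+1}=T,\qquad F_j\ne F_{j+1}. \tag{1}$$
The task is to estimate $N$ and $r_1,\dots,r_N$ without knowing the $F_j$.

For one change, Carlstein (1988) and Dümbgen (1991) maximize a seminorm of the difference between two empirical measures. Dümbgen obtains the location error $\Delta^{-2}$ for a change of size $\Delta$ when the seminorm is dominated by the supremum over a Vapnik–Chervonenkis (VC) class. Multiple changes on the line are treated by Zou et al. (2014), by Madrid Padilla et al. (2021), and by the Non-Parametric Isolate-Detect (NPID) method of Anastasiou and Fryzlewicz (2025). The last paper outlines an extension to metric spaces. It identifies the choice of a VC class, which its location estimator needs, as the practical obstacle.

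Two-sample tests do not face this obstacle. They exist for distances that no VC class controls, and they can succeed with far fewer observations than the VC dimension. We therefore ask whether the ability to test is already enough for accurate segmentation.

The direct approach repeats the test, takes a majority vote, and scans the data. If the test needs $m$ observations, this uses windows of length about $m\log(T/m)$ and places each change only within such a window. Both quantities turn out to be improvable for every test whose power is stable under small perturbations of the two distributions. The logarithm multiplying $m$ can be replaced by its square root. Moreover, $m$ disappears from the location error once the spacing exceeds $m^2\Delta^2$.

The method, which we call Isolate-Boost-Detect (IBD), works as follows. Inside a window, each observation is labelled by the side from which it comes. Running the test on partly randomized labels gives a weak predictor of the label. The data are thinned to remove what this predictor explains, and the step is repeated. The predictors are combined into a real-valued score, which is averaged over random orderings of the data. Held-out observations decide whether the score reveals a change, and a cumulative sum of the score locates it.

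Section 2 defines IBD and states the results. Section 3 covers computation, Section 4 gives examples, and Section 5 discusses limitations. Appendix A outlines the argument and Appendix B contains the proofs.

## 2 Methodology and Theory

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The Hellinger distance is defined by $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

### 2.1 Methodology

**The test.** A test $\tau=(\tau_m)_{m\ge1}$ is a sequence of possibly randomized rules, where $\tau_m$ receives two samples of size $m$. It has *level* $\beta$ if each $\tau_m$ rejects with probability at most $\beta$ whenever the two samples come from the same distribution. A rule designed for one sample size is extended by ignoring surplus observations and accepting when there are too few.

We assume $\beta\le e^{-72}$ and put
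$$\kappa=\tfrac13\log(1/\beta)\ge24,\qquad s=2\lceil e^\kappa/2\rceil,\qquad \theta=1/128 .$$
A test with error probabilities $1/3$ reaches $\beta=e^{-72}$ by a majority vote over a fixed number of subsamples. On a first reading, $\kappa$ and $s$ can be regarded as constants.

**Labelled samples.** Given a left and a right block of $n$ observations, draw independent fair signs $Y_1,\dots,Y_n$. Let $V_i$ be the $i$th observation of the left block if $Y_i=-1$, and of the right block otherwise. If the blocks have distributions $F$ and $G$, the pairs $Z_i=(V_i,Y_i)$ are i.i.d., with a law that we denote by $P=P_{F,G}$.

To apply $\tau_m$ to a list $\mathbf z$ of labelled points, we give it the first $m$ points of each label. We accept if some label occurs fewer than $m$ times. The resulting rejection probability is written $\tau_m(\mathbf z)$.

**Guessing a label.** Consider a batch $(x_1,y_1),\dots,(x_M,y_M)$, some of whose points are marked as *kept*. For $i\le M$, $x\in\mathcal E$ and $\sigma\in\{-1,1\}^M$, let $\mathbf z^{i,x}(\sigma)$ be the following list:

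- first, the kept points with index $l<i$, carrying their true labels $y_l$;
- then the point $(x,\sigma_i)$;
- finally, the kept points with index $l>i$, carrying the labels $\sigma_l$.

For each $i$, draw $s$ independent uniform vectors $\sigma$, together with independent random seeds for the test. The same draws serve for all $x$. The *guess* $\hat\psi_i(x)$ is the value of $\sigma_i$ in the first draw for which the test rejects $\mathbf z^{i,x}(\sigma)$. It is $0$ if there is no rejection.

Let $n$ and $R$ be powers of two with $128R\le n$, and put $m_R=n/(128R)$ and $M=64m_R$. The next function uses $\tau_{m_R}$ and reads $RM=n/2$ points.

> **function** BOOST$(Z_1,\dots,Z_n;R)$
>
> 1. Set $\varphi_0=0$.
> 2. For $t=0,\dots,R-1$:
>    - take the batch $(x_i,y_i)=Z_{tM+i}$, $i=1,\dots,M$;
>    - keep point $i$ with probability $\{1-y_i\varphi_t(x_i)\}/2$, independently over $i$;
>    - form the guesses and their average $\hat\psi=M^{-1}\sum_{i=1}^M\hat\psi_i$;
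>    - set $\varphi_{t+1}=\varphi_t+(1-\varphi_t^2)\hat\psi/64$.
> 3. Return $\varphi_1,\dots,\varphi_R$.

All these functions take values in $(-1,1)$.

**The contrast function.** Take a training sample and a validation sample, both labelled and of size $n$. For each admissible $R$, run BOOST on $n$ independent random permutations of the training sample. Let $\bar\varphi_{R,t}$ be the average of the $n$ resulting functions $\varphi_t$. With $(V_i',Y_i')$ denoting the validation sample, define
$$S(\varphi)=\theta\sum_{i=1}^n\Big\{Y_i'\varphi(V_i')-\tfrac3{32}\varphi(V_i')^2\Big\},\qquad 
\mathcal C=\max_{R,\ 1\le t\le R}\big\{S(\bar\varphi_{R,t})-\log(2R^2)\big\}. \tag{2}$$
We call $\mathcal C$ the *contrast* and a maximizing function $\hat\varphi$ the *score*.

**Windows.** A window of scale $n\in\{2^7,2^8,\dots\}$ is an interval $(b,b+7n]\subseteq(0,T]$, with $b$ a multiple of $n/4$. It consists of seven blocks of length $n$. Blocks 1 and 7 supply the training sample, blocks 2 and 6 the validation sample, and blocks 3 and 5 a third labelled sample $(V_i'',Y_i'')$. The window's location estimate is
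$$b+3n+\operatorname*{argmin}_{0\le k\le n}\ \sum_{i=1}^k\big\{\hat\varphi(X_{b+3n+i})-\hat\varphi(V_i'')\big\}. \tag{3}$$
For $\alpha\in(0,1)$, the window is *significant* if its contrast exceeds $\zeta_n=\log\{8T^2/(\alpha n^2)\}$.

> **function** IBD$(X_1,\dots,X_T;\tau,\beta,\alpha)$
>
> 1. Select a shortest significant window and discard every window that meets it. Repeat until no significant window remains.
> 2. Let $\tilde r_1<\dots<\tilde r_{\hat N}$ be the centres of the selected windows. Put $\tilde r_0=0$ and $\tilde r_{\hat N+1}=T$.
> 3. Let $n_j$ be the largest power of two not exceeding $\frac18\min(\tilde r_j-\tilde r_{j-1},\tilde r_{j+1}-\tilde r_j)$.
> 4. Return as $\hat r_j$ the estimate (3) of the window of scale $n_j$ whose centre is nearest to $\tilde r_j$. If there is no window of this scale, return $\tilde r_j$.

IBD touches the observations only through $\tau$, so it inherits every invariance of the test. In particular, a rank test gives a rank method.

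### 2.2 Theoretical behaviour of IBD

Let $\tau$ have level $\beta$ and let $0<\rho\le1/2$. We call $(F,G)$ **$(m,\rho)$-detectable** if every $\tau_{m'}$ with $m'\ge m$ has power at least $1-\beta$ against every pair $(F',G')$ satisfying $H(F,F')\le\rho$ and $H(G,G')\le\rho$. Write
$$d_j=\min(r_j-r_{j-1},\,r_{j+1}-r_j),\qquad L_j=\log\frac{T}{\alpha d_j}.$$

**(A1)** For each $j\le N$, the pair $(F_j,F_{j+1})$ is $(m_j,\rho_j)$-detectable and
$$d_j\ge\underline C\Big\{m_j\Big(1+\sqrt{L_j/\kappa}\Big)+\frac{L_j}{\rho_j^2}\Big\},$$
where $\underline C$ is a sufficiently large absolute constant.

**Theorem 1.** *In model (1), $\mathbb P(\hat N>N)\le\alpha$, whatever the test. If (A1) holds, there is an event $\mathcal G$ of probability at least $1-\alpha$ on which $\hat N=N$, and for all $j\le N$ and $\eta>0$,*
$$\mathbb P\big(\mathcal G\cap\{|\hat r_j-r_j|\ge\eta\,\ell_j\}\big)\le Ce^{-c\eta},\qquad \ell_j=\frac{m_j^2}{\kappa d_j}+\frac1{\rho_j^2}.$$

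The stability required in (A1) is automatic when changes are measured by a seminorm. Let $\mathcal D$ be any class of measurable sets, or of measurable functions with values in $[0,1]$, and put
$$\|F-G\|_{\mathcal D}=\sup_{f\in\mathcal D}\Big|\int f\,d(F-G)\Big|.$$
Suppose that $\tau_m$ has power at least $1-\beta$ whenever $\|F-G\|_{\mathcal D}\ge\Delta$ and $m\ge m(\Delta)$. Since $\|F-F'\|_{\mathcal D}\le H(F,F')$, every change of size $\Delta$ is then $(m(\Delta/2),\Delta/4)$-detectable. A union bound over $j$ gives the following.

**Corollary 1.** *Let $\Delta_j\in(0,\|F_j-F_{j+1}\|_{\mathcal D}]$ and $m_j=m(\Delta_j/2)$. Suppose that*
$$d_j\ge C\big(m_j\sqrt{L_j}+L_j/\Delta_j^2\big)\quad\text{for all }j.$$
*Then, with probability at least $1-2\alpha$, we have $\hat N=N$ and*
$$|\hat r_j-r_j|\le C\Big(\frac{m_j^2}{d_j}+\frac1{\Delta_j^2}\Big)\log\frac{2N}\alpha\quad\text{for all }j.$$

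Theorem 1 rests on a result about a single window. For $|\varphi|\le1$ and an integer $l$, write
$$\Gamma_l(\varphi)=\mathbb E_P\Big[Y\varphi(V)-\frac l{32}\varphi(V)^2\Big].$$
A lower bound on $\Gamma_2(\varphi)$ says that the mean of $\varphi$ shifts appreciably relative to its variability.

**Theorem 2.** *Compute (2) from two independent samples of size $n$ from $P_{F,G}$.*

*(a) If $F=G$, then $\mathbb P(\mathcal C>\eta)\le e^{-\eta}$ for all $\eta>0$, whatever the test.*

*(b) If $(F,G)$ is $(m,\rho)$-detectable and $n\ge128m$, then*
$$\mathbb P\big(\mathcal C\ge cK\ \text{ and }\ n\Gamma_2(\hat\varphi)\ge cK\big)\ge1-Ce^{-cK},\qquad K=\min\Big(\frac{\kappa n^2}{m^2},\ n\rho^2\Big).$$

Thus the error exponent can be made to grow *quadratically* in the sample size until it reaches $n\rho^2$. For $\alpha\le1/2$, rejecting when $\mathcal C>\log(1/\alpha)$ gives both error probabilities at most $\alpha$, with $n$ of order $m\sqrt{\log(1/\alpha)}+\rho^{-2}\log(1/\alpha)$.

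Every term in Corollary 1 is needed, even for procedures that have unrestricted access to the data.

**Theorem 3.** *Let $\mathcal E=\{1,\dots,k\}$ with $k$ even, let $0<\Delta\le1/2$, and let $\delta\le T/3$ be a positive integer. Put $m=\sqrt k/\Delta^2$ and $K=\min(\delta^2/m^2,\delta\Delta^2)$. Consider the models (1) whose segments have length at least $\delta$ and whose changes have total variation at least $\Delta$.*

*(a) If $16K\le\log\lfloor T/\delta\rfloor$, every estimator of $N$ errs with probability at least $1/4$ in one of these models.*

*(b) If $1\le N\le T/(3\delta)$, then for every estimator of the locations there is such a model with $N$ changes in which, with probability at least $1/20$,*
$$\max_j|\hat r_j-r_j|\ge\frac12\min\Big(\delta,\Big\lfloor\frac{\delta\log(2N)}{144K}\Big\rfloor\Big).$$

On $k$ points, Chan et al. (2014) give a total variation test with error probabilities $1/3$ and sample size
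$$O\big(k^{2/3}\Delta^{-4/3}+k^{1/2}\Delta^{-2}\big). \tag{4}$$
This is $O(m)$ when $k\le\Delta^{-4}$. Since $\delta/K=\max(m^2/\delta,\Delta^{-2})$, both bounds of Corollary 1 are optimal up to constants and integer rounding, for fixed $\alpha$, throughout the range $\Delta^{-2}\lesssim m\le\Delta^{-4}$.

**Comparison with earlier work.** The consistency theorem for NPID assumes a condition of the form $d_j\Delta_j^2\gtrsim\log T$ on the line. Corollary 1 covers this setting through the Kolmogorov–Smirnov test (Section 4). That theorem also bounds the largest normalized location error by a quantity $d\to\infty$. Theorem 3(b), with $k=2$, shows that $d$ must in general grow at least like $\log N$.

The factors $\log(T/\delta)$ and $\log N$, and the use of a local second stage, are known for Gaussian means (Verzelen et al., 2023). Selecting the shortest significant window follows Baranowski et al. (2019). Pilliat et al. (2023) aggregate arbitrary local tests, with a location error equal to the scale at which the test rejects. Learned scores are used for localization by Londschien et al. (2023) and Hore and Ramdas (2026), where accuracy depends on the quality of the learner. Here the score is built from the test, and its quality is proved.

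Square-root dependence on $\log(1/\alpha)$ was established for particular discrete problems by Diakonikolas et al. (2018, 2021). The analogue of the trade-off $m^2/\delta$ was found for particular families in likelihood-free testing (Gerber and Polyanskiy, 2024; Gerber et al., 2023). Jia and Polyanskiy (2025) show that the exact trade-off can take other shapes. These works analyse statistics designed for each problem. To our knowledge, neither bound was previously known to follow from the mere existence of a test.

The closest reductions are those from refutation to learning by Vadhan (2017) and Kothari and Livni (2018). They use the hybrid argument of Yao (1982), as our guesses do, and lose polynomial factors in $m$. Our thinning step is boosting by filtering (Bradley and Schapire, 2007), and the averaging is a form of bagging (Breiman, 1996). The proof also uses two established entropy arguments: conditioning on a rare event (Csiszár, 1984), and reducing dependence by conditioning on some of the variables (Raghavendra and Tan, 2012).

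## 3 Computational complexity and practicalities

### 3.1 Computational cost

Evaluating all outputs of one run of BOOST at one point takes at most $sn/2$ calls to the test. A window needs $O(n\log n)$ runs, each evaluated at $O(n)$ points. There are at most $4T/n$ windows of scale $n$. Hence IBD makes $O(sT^3\log T)$ calls, and its remaining work is polynomial in $s$ and $T$ when arithmetic has unit cost.

This identifies the classes for which efficient segmentation is possible.

**Corollary 2.** *Let $\mathcal D_p$, $p\ge1$, be classes of subsets of $\{0,1\}^p$ that are closed under complements. The following are equivalent.*

1. *The hypotheses $F=G$ and $\|F-G\|_{\mathcal D_p}\ge\Delta$ can be distinguished, with error probabilities $1/3$, in time $\mathrm{poly}(p,1/\Delta)$.*
2. *For some polynomial $q$, an algorithm running in time $\mathrm{poly}(p,1/\Delta,T)$ achieves $\hat N=N$ and $|\hat r_j-r_j|\le C\Delta^{-2}\log(2N)$ for all $j$, with probability at least $2/3$, whenever all changes have size at least $\Delta$ and all $d_j\ge q(p,1/\Delta)\log T$.*
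3. *The classes $\mathcal D_p$ are agnostically learnable in polynomial time, with improper learners allowed.*

*Proof.* Corollary 1 gives $1\Rightarrow2$, with $q=C(m^2+\Delta^{-2})$. For $2\Rightarrow1$, concatenate the two samples and reject if $\hat N\ge1$. For $3\Rightarrow1$, train a classifier on a labelled sample and check on fresh data whether it beats guessing.

For $1\Rightarrow3$ we use the theorem of Kothari and Livni (2018). It converts an algorithm that distinguishes independent fair labels from labels having correlation at least $\varepsilon$ with a member of the class into an agnostic learner with excess error $O(\varepsilon)$, at polynomial cost. Such a correlation forces either $|\mathbb EY|\ge\varepsilon/2$ or a distance of at least $\varepsilon/2$ between the two conditional distributions. A binomial test combined with the two-sample test therefore provides the required algorithm. ∎

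### 3.2 Parameter choice

The threshold $\zeta_n$ is valid in finite samples for all distributions, so it needs no calibration. A constant $\beta$ suffices for Corollary 1. A smaller $\beta$ improves Theorem 1 when the test can attain it at little cost in sample size, while the number of calls grows like $\beta^{-1/3}$.

## 4 Examples

Here $\alpha$ is fixed, all changes have size at least $\Delta$ and spacing at least $\delta$, and $L=\log(T/\delta)$.

**The Kolmogorov–Smirnov test.** The Dvoretzky–Kiefer–Wolfowitz inequality gives $m(\Delta)=O(\Delta^{-2})$. IBD is then a rank method that needs $\delta\Delta^2\gtrsim L$ and has error $O(\Delta^{-2}\log(2N))$. The mean-dominant norms used by NPID are bounded by the Kolmogorov–Smirnov distance, so all of them are covered.

**A VC class of dimension $v$.** For a countable class, thresholding the empirical seminorm gives $m(\Delta)=O((v+\kappa)\Delta^{-2})$, by the uniform deviation bound for VC classes. Take $\kappa=\max(v,24)$ in Theorem 1. The spacing condition becomes $\delta\Delta^2\gtrsim v+L$, and the error is $O(\Delta^{-2}\log(2N))$, with no dependence on $v$.

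**Unions of $k$ intervals.** Diakonikolas et al. (2015) give a test with $m(\Delta)=O(k^{4/5}\Delta^{-6/5}+k^{1/2}\Delta^{-2})$; ties can be broken at random. For fixed $\Delta$, IBD needs $\delta\gtrsim k^{4/5}\sqrt L+L$ and has error $O((1+k^{8/5}/\delta)\log(2N))$. It therefore works on segments much shorter than the VC dimension $2k$, where the empirical measure need not be close to the true one in the seminorm.

**Metric spaces.** In a space of diameter one, the Wasserstein distance $W_1$ has the form $\|\cdot\|_{\mathcal D}$. Suppose that $k$ balls of radius $\Delta/4$ cover the space. Rounding to their centres turns a change of $W_1$-size $\Delta$ into one of total variation at least $\Delta/2$. Hence (4) bounds $m(\Delta)$, and Corollary 1 applies to arbitrary distributions on any totally bounded metric space.

## 5 Discussion

Segmentation at Dümbgen's rate requires neither a VC class nor maximization over one. A test with stable power is enough, given sufficient spacing. Any improvement in the sample size of such a test carries over to multiple change-point estimation.

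The result has three limitations. The constants and the number of calls are large, and we make no claim about the practical performance of IBD as defined here. Optimality concerns the reduction as a whole and is proved for $m\le\Delta^{-4}$; particular classes can admit better bounds. Finally, the proof uses serial independence.

## Appendix A. Main steps of the proof

Reveal the labels of a batch one at a time. The conditional rejection probability moves from nearly zero to nearly one, and Lemma 1 converts this movement into a predictive gain of order $\kappa/M$ per observation. As long as the score is small, thinning moves the two distributions by less than $\rho$, so the test keeps its power (Lemma 3). After $R$ rounds the gain is of order $\min(\kappa R/M,\rho^2)$, that is, $K/n$.

Independence of the batches would only give a failure exponent proportional to $R$. To obtain $R^2$, we condition on the event that the score fails on average over orderings. This event is symmetric, so the conditional law is exchangeable. If the event has probability at least $e^{-\Lambda}$, then a typical batch, given the past, is within relative entropy $\Lambda/R^2$ of an i.i.d. sample (Lemma 2). Exchangeability and this approximation suffice to repeat the gain calculation (Lemma 4). This contradicts failure when $\Lambda\le cK$.

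## Appendix B. Proofs

We use $\log(1+u)\le u-u^2/4$ on $(-1,1]$ and $e^u\le1+u+u^2$ on $[-1,1]$. If $u^2\le q\le1$ and $1\le l\le31$, then $(u-lq/32)^2\le4q$. Since $4\theta=1/32$, it follows that
$$\exp\Big\{\pm\theta\Big(u-\frac{l}{32}q\Big)\Big\}\le1\pm\theta\Big(u-\frac{l\mp1}{32}q\Big). \tag{5}$$

In Lemmas 1–4, $R$ is fixed. For a batch, let $p^{\rm true}$ be the rejection probability of the list of kept points. Let $p^{\rm null}$ be its average when all labels are replaced by fair signs. Let $\psi_i(x)$ be the expectation of $\hat\psi_i(x)$ over the draws and seeds. By construction, the function $\psi_i$ depends neither on $(x_i,y_i)$ nor on whether point $i$ is kept.

Define
$$\Phi(p)=\sum_{j=1}^s\frac{1-(1-p)^j}{j},\qquad W=\Phi(p^{\rm true})-\Phi(p^{\rm null}).$$
The function $\Phi$ is increasing on $[0,1]$ and satisfies
$$\Phi(0)=0,\qquad\Phi(1/s)\le1,\qquad\Phi(1/2)\ge\Phi(1)-1,\qquad\kappa\le\Phi(1)\le2\kappa. \tag{6}$$

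**Lemma 1.** *For every batch and every set of kept points,*
$$\sum_{i\ \rm kept}\Big\{y_i\psi_i(x_i)-\tfrac1{16}\psi_i(x_i)^2\Big\}\ge W.$$

*Proof.* With $A=1-p$, we have $\Phi'(p)=\sum_{0\le j<s}A^j$. As $s$ is even,
$$-\Phi''(p)=\sum_{a,b\ge0,\ a+b\le s-2}A^{a+b}\ge\Big(\sum_{0\le a<s/2}A^a\Big)^2\ge\tfrac14\Phi'(p)^2 .$$
Hence $e^{\Phi/4}$ is concave.

For a kept index $i$, put
$$p_i=\mathbb E_\sigma\,\tau_{m_R}(\mathbf z^{i,x_i}(\sigma)),\qquad D_i=\mathbb E_\sigma\big[\sigma_i\,\tau_{m_R}(\mathbf z^{i,x_i}(\sigma))\big].$$
Summing over the position of the first rejection gives $\psi_i(x_i)=\Phi'(p_i)D_i$. By concavity,
$$\Phi(p_i+y_iD_i)-\Phi(p_i)\le4\log\Big(1+\frac{y_i\psi_i(x_i)}4\Big)\le y_i\psi_i(x_i)-\frac{\psi_i(x_i)^2}{16}.$$
For the first kept index, $p_i=p^{\rm null}$. The quantity $p_i+y_iD_i$ is the rejection probability given $\sigma_i=y_i$. It equals $p_{i'}$ for the next kept index $i'$, or $p^{\rm true}$ if there is none. The sum therefore telescopes. If no point is kept, both sides are zero. ∎

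**Lemma 2.** *Let $(Z_1,\dots,Z_n)$ have an exchangeable law $\mathbb Q$ with bounded density with respect to a product law $P^n$. Let $Q_i$ be the conditional law of $Z_n$ given $Z_1,\dots,Z_i$, and put $a_i=\mathbb E\,\mathrm{KL}(Q_i\|P)$ for $0\le i<n$. Then $a_i$ is non-decreasing and $\sum_ia_i=\mathrm{KL}(\mathbb Q\|P^n)$.*

*Suppose further that $n=2RM$ and $\mathrm{KL}(\mathbb Q\|P^n)\le\Lambda$. Let $J_t$ be the relative entropy of the conditional law of $(Z_{tM+1},\dots,Z_{(t+1)M})$ given $Z_1,\dots,Z_{tM}$, with respect to $Q_{tM}^M$. Then*
$$a_{n/2}\le\frac{2\Lambda}n,\qquad\sum_{t=0}^{R-1}\mathbb EJ_t\le\frac{2M\Lambda}n .$$

*Proof.* The densities of the $Q_i$ form a martingale, so convexity of relative entropy shows that $a_i$ is non-decreasing. By exchangeability, $Q_i$ is also the conditional law of each of $Z_{i+1},\dots,Z_{n-1}$. The chain rule then gives the value of $\sum_i a_i$. The last $n/2$ terms are each at least $a_{n/2}$, which proves the first bound.

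All conditional marginals of batch $t$ equal $Q_{tM}$. Its relative entropy with respect to $P^M$ is therefore $J_t+M\,\mathrm{KL}(Q_{tM}\|P)$. Consequently,
$$\mathbb EJ_t=\sum_{i=0}^{M-1}(a_{tM+i}-a_{tM})\le M(a_{(t+1)M}-a_{tM}).$$
Summing over $t$ proves the second bound. ∎

**Lemma 3.** *Let $(F,G)$ be $(m_R,\rho)$-detectable. Let $Q$ have density $f$ with respect to $P=P_{F,G}$, let $|\varphi|<1$, and suppose that*
$$e(Q,\varphi)^2:=\int\Big(\sqrt{\{1-y\varphi(x)\}f(x,y)}-1\Big)^2dP\le\frac{\rho^2}9 .$$
*Draw a batch from $Q^M$ and thin it with $\varphi$ as in BOOST. Then the event $\mathcal B=\{p^{\rm true}<1/2\}\cup\{p^{\rm null}>1/s\}$ has probability at most $e^{-\kappa}$.*

*Proof.* Write $m=m_R$, $F_{(-1)}=F$ and $F_{(1)}=G$. Put $\omega_y=\sqrt{(1-y\varphi)f(\cdot,y)}$. In $L^2(F_{(y)})$ we have $\|\omega_y-1\|\le\sqrt2\rho/3$.

A point is kept and has label $y$ with probability $\|\omega_y\|^2/4$, which is at least $1/8$ because $\rho\le1/2$. Given this, its distribution $F'_{(y)}$ has density $\omega_y^2/\|\omega_y\|^2$ with respect to $F_{(y)}$. Thus
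$$H(F'_{(y)},F_{(y)})=\big\|\omega_y/\|\omega_y\|-1\big\|\le2\|\omega_y-1\|\le\rho .$$

With $\nu=(F+G)/2$, we have $F^m\otimes G^m\le4^m\nu^{2m}$. Comparing power and level gives $\beta\ge4^{-m}/2$. As $M=64m$, Chernoff's bound shows that fewer than $m$ points of a given label are kept with probability at most $e^{-3m}\le\beta/2$. Conditionally on enough points being kept, the test receives independent samples from $F'_{(-1)}$ and $F'_{(1)}$. Hence $\mathbb E(1-p^{\rm true})\le2\beta$.

Given which points are kept, their unlabelled values are i.i.d. Hence $\mathbb Ep^{\rm null}\le\beta$. Markov's inequality now gives $\mathbb P(\mathcal B)\le(4+s)\beta\le e^{-\kappa}$. ∎

**Lemma 4.** *Let $(F,G)$ be $(m_R,\rho)$-detectable, and put $K_R=\min(\kappa R^2,n\rho^2)$. Let $\mathbb Q$ be as in Lemma 2, with $P=P_{F,G}$ and $\Lambda=10^{-6}K_R$. If BOOST is run on a sample with law $\mathbb Q$, there is a non-random $t\in\{1,\dots,R\}$ such that*
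$$\mathbb E\,\Gamma_5(\varphi_t)>10^{-4}K_R/n .$$

*Proof.* Write $Z_n=(V,Y)$. BOOST does not read this point. In Steps 1 and 3, functions without an argument are evaluated at $V$. Put
$$g_t=\mathbb E\log\{1+Y\varphi_t(V)\},\qquad v_t=\mathbb E\,\varphi_t(V)^2,$$
and let $W_t$ be the value of $W$ in round $t$.

**Step 1: the gain in one round.** Let $w=(1-Y\varphi_t)/2$. Neither $\varphi_t$ nor $\psi_i$ depends on $Z_{tM+i}$, on $Z_n$, or on the coin that decides whether point $i$ is kept. Integrating out that coin and exchanging $Z_{tM+i}$ with $Z_n$ gives
$$\mathbb E\Big[\mathbf 1_{\{i\ \rm kept\}}\Big\{y_i\psi_i(x_i)-\tfrac1{16}\psi_i(x_i)^2\Big\}\Big]=\mathbb E\Big[w\Big(Y\psi_i-\tfrac1{16}\psi_i^2\Big)\Big].$$
Let $\psi=M^{-1}\sum_i\psi_i$. By Lemma 1 and Jensen's inequality,
$$\mathbb E\big[w(Y\psi-\psi^2/16)\big]\ge\mathbb EW_t/M.$$

The update rule can be written as $1+Y\varphi_{t+1}=(1+Y\varphi_t)(1+wY\hat\psi/32)$. Given everything except the draws and seeds of this round, $\hat\psi(V)$ has mean $\psi(V)$ and variance at most $1/M$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $0\le w\le1$, we obtain
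$$g_{t+1}-g_t\ge\frac1{32}\mathbb E\Big[w\Big(Y\hat\psi-\frac{\hat\psi^2}{32}\Big)\Big]\ge\frac{\mathbb EW_t-1}{32M}. \tag{7}$$

**Step 2: the test keeps its power.** Suppose that $v_t\le\rho^2/144$, and put $e_t=e(Q_{tM},\varphi_t)$. Since $|\sqrt{1-u}-1|\le|u|$, the triangle inequality gives
$$e_t\le\|\varphi_t\|_{L^2(Q_{tM})}+H(Q_{tM},P).$$
By Lemma 2, $\mathbb Ee_t^2\le2v_t+4\Lambda/n\le\rho^2/36$. Hence $\mathbb P(e_t>\rho/3)\le1/4$.

Condition on the data and auxiliary variables of the earlier rounds. The auxiliary variables are independent of the sample, so they do not affect the conditional law of the batch. If $e_t\le\rho/3$, Lemma 3 bounds the probability of $\mathcal B$ under $Q_{tM}^M$ by $e^{-\kappa}$. The data-processing inequality, applied to the indicator of $\mathcal B$, then bounds its actual conditional probability by $(J_t+\log2)/\kappa$.

By (6), $W_t\ge\Phi(1)-2-2\Phi(1)\mathbf 1_{\mathcal B}$. Therefore
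$$\mathbb EW_t-1\ge\Phi(1)-3-2\Phi(1)\Big(\frac14+\frac{\mathbb EJ_t+\log2}\kappa\Big)\ge\frac\kappa2-6-4\mathbb EJ_t\ge\frac\kappa4-4\mathbb EJ_t. \tag{8}$$

**Step 3: accumulating the gain.** Let $t$ be the first index with $v_t>\rho^2/144$, or $t=R$ if there is none. Then $t\ge1$, because $v_0=0$. By (7), (8) and Lemma 2,
$$g_t\ge\frac{t\kappa}{128M}-\frac\Lambda{4n}.$$
We also have $g_t\le\mathbb E[Y\varphi_t]-v_t/4$ and $R\kappa/(128M)=\kappa R^2/(64n)$. In both cases of the definition of $t$, it follows that
$$\mathbb E\Big[Y\varphi_t-\frac6{32}\varphi_t^2\Big]\ge g_t+\frac{v_t}{16}\ge\frac{K_R}{2304\,n}-\frac\Lambda{4n}.$$

**Step 4: return to $P$.** Given $Z_1,\dots,Z_{n/2}$ and the auxiliary variables, $\varphi_t$ is fixed and $Z_n$ has law $Q_{n/2}$. The variational inequality $\int u\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^u\,dP$, together with (5) for $l=6$, gives
$$\theta\int\Big(y\varphi_t-\frac6{32}\varphi_t^2\Big)dQ_{n/2}\le\mathrm{KL}(Q_{n/2}\|P)+\theta\,\Gamma_5(\varphi_t).$$
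Taking expectations and using Lemma 2,
$$n\,\mathbb E\Gamma_5(\varphi_t)\ge K_R/2304-257\Lambda>10^{-4}K_R. \qquad∎$$

### Proof of Theorem 2

**Step 1: validation.** For a fixed $\varphi$, inequality (5) with $l=3$ gives
$$\mathbb Ee^{S(\varphi)}\le e^{\theta n\Gamma_2(\varphi)},\qquad\mathbb Ee^{-S(\varphi)}\le e^{-\theta n\Gamma_4(\varphi)}. \tag{9}$$
The functions $\bar\varphi_{R,t}$ are independent of the validation sample, and $\sum_R\sum_{t\le R}(2R^2)^{-1}\le1$. Markov's inequality and a union bound yield
$$\mathbb P\{\mathcal C>\theta n\Gamma_2(\hat\varphi)+\eta\}\le e^{-\eta}. \tag{10}$$
If $F=G$, then $\Gamma_2\le0$. This proves (a).

**Step 2: the training sample.** For (b) we may assume that $K$ exceeds a large absolute constant, since otherwise the bound is trivial. Let $R$ be the largest power of two with $R\le n/(128m)$ and $R^2\le K$. Then $m_R\ge m$ and $K_R\ge K/256^2$.

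Let $\gamma_t$ be the conditional expectation of $\Gamma_5(\varphi_t)$ given the training sample, when BOOST is run on a random permutation of it. Each $\gamma_t$ is a symmetric function of the sample. Consider the event
$$\mathcal A=\Big\{\max_{1\le t\le R}\gamma_t\le10^{-4}K_R/n\Big\}.$$
Suppose that $P^n(\mathcal A)\ge\exp(-10^{-6}K_R)$. Then $\mathbb Q=P^n(\cdot\mid\mathcal A)$ is exchangeable, has bounded density, and satisfies $\mathrm{KL}(\mathbb Q\|P^n)\le10^{-6}K_R$. A random permutation preserves $\mathbb Q$, so Lemma 4 gives $\mathbb E_{\mathbb Q}\gamma_t>10^{-4}K_R/n$ for some $t$. This contradicts the definition of $\mathcal A$. Hence $P^n(\mathcal A)\le e^{-cK}$.

**Step 3: averaging.** Put $\eta=\theta\,10^{-4}K_R/5$. Fix a training sample outside $\mathcal A$, and choose $t$ with $\theta n\gamma_t>5\eta$.

Apply (5) with $l=4$, $u=\mathbb E_P[Y\varphi_t]$ and $q=\mathbb E_P[\varphi_t^2]$. For each of the $n$ conditionally independent runs, this gives $\mathbb Ee^{-\theta\Gamma_4(\varphi_t)}\le e^{-\theta\gamma_t}$. By Markov's inequality and the concavity of $\Gamma_4$, we have $\theta n\Gamma_4(\bar\varphi_{R,t})\ge4\eta$ except with probability $e^{-\eta}$. By (9), $S(\bar\varphi_{R,t})\ge3\eta$ except with a further probability $e^{-\eta}$.

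Since $\log(2R^2)\le\log(2K)\le\eta$, it follows that $\mathcal C\ge2\eta$. Finally, (10) gives $\theta n\Gamma_2(\hat\varphi)\ge\eta$ except with probability $e^{-\eta}$. As $\eta\ge cK$, this proves (b). ∎

### Proof of Theorem 1

We say that the window $(b,b+7n]$ *contains* $r_j$ if $b<r_j<b+7n$.

**Step 1: no false detections.** By Theorem 2(a), the probability that some window containing no change is significant is at most
$$\sum_n\frac{4T}n\,e^{-\zeta_n}=\frac\alpha2\sum_n\frac nT\le\frac\alpha7 .$$
The selected windows are disjoint, so $\hat N\le N$ outside this event.

**Step 2: isolation.** Assume (A1) and put $K_j=\min(\kappa d_j^2/m_j^2,d_j\rho_j^2)$, so that $K_j\ge\underline CL_j$. Let $\mathcal W_j$ consist of the windows whose scale satisfies $d_j/2048<n\le d_j/4$ and whose centre is within $n/2$ of $r_j$. There are at most 45 of them, and at least one for each such scale. In each, blocks 1–3 have distribution $F_j$ and blocks 5–7 have distribution $F_{j+1}$. Moreover, $n\ge128m_j$ when $\underline C$ is large.

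By Theorem 2(b), the inequalities
$$\mathcal C\ge cK_j,\qquad\Gamma_2(\hat\varphi)\ge cK_j/d_j \tag{11}$$
hold for all $j$ and all windows in $\mathcal W_j$, except with probability $C\sum_je^{-cK_j}$. We have $L_j\ge\log2$ and $\sum_jd_j\le T$. For large $\underline C$, the exceptional probability is therefore at most $\frac12\sum_je^{-L_j}\le\alpha/2$. At these scales $\zeta_n\le CL_j$, so (11) also makes the windows significant.

Let $\mathcal G$ be the event that (11) holds throughout and that every significant window contains a change. Then $\mathbb P(\mathcal G)\ge1-\alpha$.

**Step 3: counting.** Work on $\mathcal G$. Fix $I_j\in\mathcal W_j$ of scale at most $d_j/1024$, so that $|I_j|\le d_j/128$. We show by induction that each selected window contains exactly one change $r_i$ and has length at most $d_i/128$.

The next selected window $I$ contains some $r_j$. By disjointness, no earlier selected window contains $r_j$. Since $|r_i-r_j|\ge\max(d_i,d_j)$ for $i\ne j$, no earlier selected window meets $I_j$. Thus $I_j$ is still available, and $|I|\le|I_j|\le d_j/128$. In particular, $I$ contains no other change.

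The same argument shows that $I_j$ remains available until a window containing $r_j$ is selected. Hence $\hat N=N$ and $|\tilde r_j-r_j|\le d_j/256$ for all $j$.

**Step 4: localization.** On $\mathcal G$, each gap $\tilde r_j-\tilde r_{j-1}$ is within a factor $1\pm1/128$ of $r_j-r_{j-1}$. Therefore $d_j/17<n_j\le d_j/4$. The centre of the window used for $\hat r_j$ is within $n_j/8+d_j/256\le n_j/2$ of $r_j$, so this window belongs to $\mathcal W_j$.

Fix a window in $\mathcal W_j$, and condition on a value of its score satisfying $\Gamma:=\Gamma_2(\hat\varphi)\ge cK_j/d_j$. The summands $U_i$ in (3) use blocks 3–5 only, so they remain independent. Put $u=\mathbb E_P[Y\hat\varphi]$ and $q=\mathbb E_P[\hat\varphi^2]$. Then $|U_i|\le2$ and $\mathbb EU_i^2\le6q$. The mean of $U_i$ is $-u$ up to the change and $u$ after it. Since $6\theta\le1/16$,
$$\mathbb Ee^{\theta U_i}\le e^{-\theta\Gamma}\ \text{ up to the change},\qquad\mathbb Ee^{-\theta U_i}\le e^{-\theta\Gamma}\ \text{ after it}.$$

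If the estimate (3) is at least $r_j+\ell$, then some sum of at least $\ell$ consecutive terms, starting just after the change, is non-positive. The maximal inequality for the supermartingale $\exp(-\theta\sum U_i)$ bounds the probability of this by $e^{-\theta\Gamma\ell}$. The other side is symmetric. Summing over $\mathcal W_j$ gives
$$\mathbb P\big(\mathcal G\cap\{|\hat r_j-r_j|\ge\ell\}\big)\le90\,e^{-cK_j\ell/d_j}.$$
Since $d_j/K_j\le\ell_j$, the theorem follows. ∎

### Proof of Theorem 3

We use the prior of Paninski (2008). Let $\mu$ be uniform on $\mathcal E$. Draw fair signs $\sigma_1,\dots,\sigma_{k/2}$, and let $G_\sigma$ have $\mu$-density $1+2\Delta\sigma_l$ at $2l$ and $1-2\Delta\sigma_l$ at $2l-1$. Then $\mathrm{TV}(G_\sigma,\mu)=\Delta$. For the mixture $\Pi_t=\mathbb E_\sigma G_\sigma^t$,
$$1+\chi^2(\Pi_t\|\mu^t)=\mathbb E\Big(1+\frac{8\Delta^2}k\sum_l\sigma_l\sigma_l'\Big)^t\le\cosh\Big(\frac{8t\Delta^2}k\Big)^{k/2}\le\exp\Big\{\min\Big(\frac{16t^2}{m^2},4t\Delta^2\Big)\Big\}. \tag{12}$$

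(a) Compare $\mu^T$ with the mixture in which one of the first $\lfloor T/\delta\rfloor-1$ blocks of length $\delta$, chosen uniformly, has law $\Pi_\delta$. By (12), the $\chi^2$ divergence is at most $(e^{16K}-1)/(\lfloor T/\delta\rfloor-1)\le1$. The total variation distance is thus at most $1/2$. As $N=0$ under the first law and $N\ge1$ under the second, the claim follows.

(b) Let $\ell$ be the minimum appearing in the statement. We may assume $\ell\ge1$. Form $\lceil N/2\rceil$ consecutive cells of length $3\delta$, preceded by $\delta$ observations if $N$ is even. Independently for each cell, draw $\sigma$ and a fair bit $\xi$. The first $\delta+\xi\ell$ observations of the cell have law $G_\sigma$. All other observations have law $\mu$. Every model so obtained has $N$ changes and belongs to the class.

Put $D(t)=\mathrm{KL}(\Pi_t\|\mu^t)$. Its increments are non-decreasing by Lemma 2, and $D(3\delta)\le144K$ by (12). The relative entropy between the laws of a cell under $\xi=1$ and $\xi=0$ is therefore
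$$D(\delta+\ell)-D(\delta)\le\ell D(3\delta)/\delta\le\log(2N).$$
The Bretagnolle–Huber inequality states that the Bayes error between two equally likely laws is at least $\frac14e^{-\mathrm{KL}}$. Each bit thus has Bayes error at least $1/(8N)$. The cells are independent, so all bits are recovered with probability at most
$$\{1-1/(8N)\}^{N/2}\le e^{-1/16}<19/20.$$
An estimator with $\max_j|\hat r_j-r_j|<\ell/2$ recovers all the bits. This completes the proof. ∎
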